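# Size-Independent Guarantees for Online Non-Centroid Clustering with Delays and Stochastic Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

In online non-centroid clustering with delays, points arrive over time in a finite metric space and must be split into clusters of prescribed sizes $n_1\ge\dots\ge n_k$. Every two points in a cluster pay their distance and their waiting times. For arrivals from an unknown i.i.d. distribution, Cohen (2026) states a ratio-of-expectations of $\frac{8}{1-e^{-2}}\cdot\frac{n_1-1}{n_k-1}\approx 9.25\,\frac{n_1-1}{n_k-1}$. We show that the right dependence on the sizes is determined by when a point stops waiting. If points wait until their cluster is complete, we give a deterministic algorithm with ratio at most **21 for all cluster sizes**, and at most **16/3** for equal sizes. Its guarantee is smaller than Cohen's for every list of sizes. If two points may instead open a cluster that others join later, we show that the optimal ratio for clusters of size at most $s$ is **$2s+O(1)$**. In particular, the earlier bound cannot hold under this second rule.

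## 1 Introduction

Consider a game server that must fill a given number of two-player teams, five-player squads and forty-player raids. Players log in at random, and they want similar teammates and a short wait. A raid is easy to fill with common player types and expensive to fill with rare ones. The server must therefore decide who plays together, and also which players go to which team size.

Cohen [1] introduced *online non-centroid clustering with delays* to model such tasks. For unknown i.i.d. arrivals, the main theorem of [1] (Theorem 3) states that a greedy algorithm, DGreedy, has ratio-of-expectations at most
$$\frac{8\eta}{1-e^{-2}}\approx 9.25\,\eta,\qquad\text{where }\ \eta:=\frac{n_1-1}{n_k-1}.$$
For the server above this exceeds 360. We ask whether any dependence on the sizes is necessary.

The answer depends on a modeling choice. The lower bound on the optimum in [1, Lemma 5] rests on the inequality $w_i+w_j\ge|t_i-t_j|$ between the waiting times and arrival times of points in one cluster. This is automatic under the *simultaneous rule*, where a team starts once all its members are present. It can fail under the *incremental rule* used by DGreedy, where a point may join an old cluster without waiting. We treat both rules.

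**Contributions.** Under the simultaneous rule, we give a deterministic polynomial-time algorithm that does not know the distribution and has ratio at most
$$\Gamma(\eta):=\begin{cases}16\eta/(4-\eta),&1\le\eta\le2,\\ \min\{4\eta^2,\,21\},&\eta>2\end{cases}$$
(Theorem 3). Thus the ratio is at most 21 for all sizes, at most $16/3$ for equal sizes, and below $8\eta/(1-e^{-2})$ for every $\eta$. The algorithm is legal under both rules, and its guarantee holds against every offline solution that satisfies the inequality above.

Under the incremental rule, we give an algorithm with ratio at most $2n_1+12$ (Theorem 4). We also show that no online algorithm beats $2s-6$ when all sizes equal $s\ge5$ (Theorem 5). For $s\ge8$ this exceeds $8/(1-e^{-2})$. So under this rule the bound of [1] must be replaced, and ours is optimal up to an additive constant.

## 2 Related Work

With clusters of size two, the problem is *min-cost perfect matching with delays*, introduced by Emek et al. [2]. Adversarial arrivals force a competitive ratio of $\Omega(\log n/\log\log n)$ [3], and Ahmadian et al. [4] recently achieved $O(\log n)$ deterministically. Groups of a common size $s$ were introduced by Melnyk et al. [5]. When a group pays the sum of its pairwise distances, the ratio $O(s\log n)$ is achievable [4].

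For Poisson arrivals and pairs, Mari et al. [6] proved ratios of $16/(1-e^{-2})$ for a greedy algorithm and $8/(1-e^{-2})$ for an algorithm that uses the arrival rates. They also noted that the rates can be learned. We know of no stochastic guarantee for larger prescribed sizes other than [1]. From [6, 1] we take the idea of bounding the optimum by nearest neighbors in space and time, in a sequence extended in both directions.

Our algorithm uses tools from offline optimization. The radii and the rule for selecting centers are those of Mettu and Plaxton [7] for facility location. Bădoiu et al. [8] showed that the sum of such radii estimates the optimal cost. Mixing two solutions with a common Lagrange multiplier follows Jain and Vazirani [9]. Combining partial solutions along a geometric sequence of scales is familiar from the minimum latency problem [10]. Our setting adds two difficulties. The size quotas must be met exactly and online, and the optimum can save its large clusters for lucky bursts of arrivals.

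## 3 Preliminaries

Let $(\mathcal X,d)$ be a finite metric space. In the *unknown i.i.d.* (UIID) model, each round $t=1,2,\dots$ independently brings a point at location $x$ with probability $p_x$, or no point with probability $1-P$, where $P:=\sum_xp_x\le1$. We discard locations with $p_x=0$, and write $q_x:=p_x/P$ and $q(V):=\sum_{x\in V}q_x$. Point $i$ has location $\ell_i$ and arrival time $t_i$. The locations are i.i.d. with law $q$. The gaps between arrivals are i.i.d. geometric and independent of the locations. The input $\sigma$ consists of the first $n$ points of this infinite stream.

The algorithm does not know $p$. It is given the sizes $n_1\ge\dots\ge n_k\ge2$, which sum to $n$. As in [1], the sizes are bounded by a constant $S$ while $n\to\infty$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $(\mathcal X,d)$, $p$ and $S$, but are uniform over lists of sizes.

Each point $i$ is irrevocably assigned to a cluster at a time $t_i+w_i\ge t_i$. A cluster $C$ costs
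$$\operatorname{cost}(C)=\sum_{\{i,j\}\subseteq C}\big[d(\ell_i,\ell_j)+w_i+w_j\big]=\sum_{\{i,j\}\subseteq C}d(\ell_i,\ell_j)+(|C|-1)\sum_{i\in C}w_i,$$
and the total cost is the sum over clusters. Counting ordered pairs would double every cost. An algorithm's *ratio-of-expectations* is the limit superior, as $n\to\infty$, of its expected cost divided by the expected offline optimum.

**Assignment rules.** Under the *simultaneous rule*, all members of a cluster are assigned at the same time. Under the *incremental rule*, a cluster is opened by assigning at least two points at once, and further points may join later. We denote the offline optima by $\mathrm{OPT}_{\rm sim}$ and $\mathrm{OPT}_{\rm inc}$. The wording of [1] also allows one point to open a cluster. We exclude this, as DGreedy does, since it makes the optimum zero on a single location.

We also use the *space-time benchmark*
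$$\mathrm{ST}(\sigma):=\min_{\mathcal C}\sum_{C\in\mathcal C}\sum_{\{i,j\}\subseteq C}\big[d(\ell_i,\ell_j)+|t_i-t_j|\big],$$
where $\mathcal C$ ranges over partitions with the prescribed sizes. Every solution with $w_i+w_j\ge|t_i-t_j|$ inside clusters costs at least $\mathrm{ST}$. Since arrival times are distinct integers,
$$\mathrm{OPT}_{\rm sim}\ge \mathrm{ST}\ge n/2.\tag{1}$$

The *degree* of a cluster is its size minus one. For $1\le j\le n_1-1$, let $\theta_j>0$ be the total size of the clusters of degree at least $j$, divided by $n$. Note that $\theta_1=1$. We write $y^+:=\max\{y,0\}$.

## 4 A Size-Independent Competitive Algorithm

Our algorithm, Ladder, divides the locations into cells and keeps one batch of waiting points in each cell. The division changes a bounded number of times, so that the size quotas can be met.

**Prices.** Define
$$\Lambda_x(r):=2\sum_{y}p_y\,(r-d(x,y))^+\qquad(r\ge0).$$
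This function is piecewise linear, convex and strictly increasing, with $\Lambda_x(0)=0$. Its inverse $R_x$ is therefore concave and increasing, with $R_x(0)=0$. For real $m\ge1$, the *price* of $x$ at level $m$ is
$$g_m(x):=2m\,R_x(m/2).$$
It increases with $m$. The price of the cheapest mass $\theta\in(0,1]$ is
$$\begin{aligned}H_m(\theta)&:=\min\Big\{\sum_xq_xz_xg_m(x):\ z\in[0,1]^{\mathcal X},\ \sum_xq_xz_x=\theta\Big\}\\&\;=\max_{\tau\in g_m(\mathcal X)}\Big[\tau\theta-\sum_xq_x(\tau-g_m(x))^+\Big].\end{aligned}\tag{2}$$
Indeed, $z_x(\tau-g_m(x))\le(\tau-g_m(x))^+$ always holds. It is an equality if $z$ is filled in order of price and $\tau$ is the last price used.

**Plans.** A *plan* $\Pi$ is a family of disjoint nonempty *cells* $V\subseteq\mathcal X$. Each cell has a center $c_V\in\mathcal X$ and a *level* $m_V\in\{1,\dots,n_1-1\}$. We write $q(\Pi)$ for the mass that the cells cover, and define the *value*
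$$\Phi(\Pi):=\sum_{V\in\Pi}\Big[\frac{m_V^2}{2P}+m_V\sum_{x\in V}q_x\,d(x,c_V)\Big].$$

For a level $m$, let $\rho_x:=R_x(m/2)$, and list the locations as $x_1,x_2,\dots$ by nondecreasing $\rho_x$. In this order, make $x$ a center unless an earlier center lies within distance $2\rho_x$. Each $x$ thus has a center $c(x)$, no later in the list, with $d(x,c(x))\le2\rho_x$. The balls $B_c:=\{y:d(y,c)\le\rho_c\}$ around the centers are disjoint.

Let $\Pi^m_j$ be the following plan, in which every cell has level $m$. Each center $c\in\{x_1,\dots,x_j\}$ has a cell containing $B_c$. Each $x\in\{x_1,\dots,x_j\}$ outside these balls joins the cell of $c(x)$. The plan $\Pi_0^m$ is empty.

Given a target $\theta\in(0,1]$, let $j$ be least with $q(\Pi^m_j)\ge\theta$. Choose $u\in(0,1]$ with $u\,q(\Pi^m_j)+(1-u)\,q(\Pi^m_{j-1})=\theta$. For $z\in(0,1]$, set
$$\Pi^{m,\theta}(z):=\begin{cases}\Pi^m_j,&z\le u,\\ \Pi^m_{j-1},&z>u.\end{cases}$$

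**Ladders.** A *ladder* is a sequence of integers $0=m_0<m_1<\dots<m_L=n_1-1$, whose *rungs* are $m_1,\dots,m_L$. Let
$$\Phi^*:=\min_{\text{ladders}}\ \sum_{h=1}^{L}H_{m_h}(\theta_{m_{h-1}+1}).$$
A minimizing ladder is found by a shortest-path computation on $\{0,\dots,n_1-1\}$. For this ladder, define $\Pi(z)$ by overlaying the plans $\Pi^{m_h,\theta_{m_{h-1}+1}}(z)$. Each location stays only in its cell of highest level, and empty cells are deleted. The first rung has target 1, so $\Pi(z)$ covers $\mathcal X$. As $z$ grows, $\Pi(z)$ changes at most $L$ times.

> **Algorithm 1: Ladder**
>
> For the first $n_0:=\lceil\sqrt n\rceil$ points, use the single cell $\mathcal X$ with level $n_1-1$. Then let $\hat p_x$ be the number of arrivals at $x$ divided by $t_{n_0}$. Compute the plans $\hat\Pi(z)$ from $\hat p$, putting any unseen locations in one extra cell of level $n_1-1$. Point $i>n_0$ uses $\hat\Pi(i/n)$.
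>
> The first $n_0$ points form a *phase*, as does each later maximal run of points using the same plan. When point $i$ arrives, in cell $V$ of its plan:
>
> 1. If $i$ begins a phase, or all $k$ clusters are reserved, declare every unfinished batch *stale*.
> 2. If an unfinished stale batch exists, add $i$ to one.
> 3. Otherwise, if $V$ has an unfinished batch, add $i$ to it.
> 4. Otherwise, start the batch $\{i\}$ in $V$. Reserve for it a largest unreserved cluster of degree at most $m_V$. If there is none, reserve a largest unreserved cluster and call the batch *oversized*.
> 5. If the batch of $i$ has reached the size of its cluster, assign all its points.

**Observation 1.** *Ladder obeys the simultaneous rule and fills every cluster exactly.*

Indeed, the sizes sum to $n$. So every arrival finds an unfinished batch or an unreserved cluster, and no place is free after the last arrival.

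**Geometric Interpretation.** Around a point at $x$, draw the space-time ball $\{(y,t):d(x,y)+|t|\le r\}$. Up to rounding of time, it contains $\Lambda_x(r)$ other points on average. A point with $m$ partners should therefore expect to pay on the order of $mR_x(m/2)$. Each rung offers its cluster size to the locations where this price is lowest.

We first bound Ladder's cost by $n\Phi^*+o(n)$ (Section 4.1). We then bound the optimum from below in terms of $\Phi^*$ (Section 4.2), and combine the two (Section 4.3).

### 4.1 Upper Bounding Ladder's Total Cost

**Lemma 1.** *For every level $m$ and every $\theta\in(0,1]$, we have $\int_0^1\Phi(\Pi^{m,\theta}(z))\,dz\le H_m(\theta)$.*

*Proof.* For a center $c$, the equation $\Lambda_c(\rho_c)=m/2$ gives
$$\frac{m^2}{2P}=2m\sum_{y\in B_c}q_y\,(\rho_c-d(y,c)).$$
Hence $\Phi(\Pi^m_j)=\sum_y q_y\chi(y)$, summed over covered locations. Here $\chi(y)=m(2\rho_c-d(y,c))$ if $y$ lies in a ball $B_c$ of the plan, and $\chi(y)=m\,d(y,c(y))$ otherwise. We claim that
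$$\chi(y)\le\min\{g_m(y),\,g_m(x_j)\}.\tag{3}$$
Outside the balls, this follows from $d(y,c(y))\le2\rho_y\le2\rho_{x_j}$. For $y\in B_c$, we have $\chi(y)\le g_m(c)\le g_m(x_j)$, which proves (3) unless $y$ precedes $c$. In that case $c(y)$ also precedes $c$, so
$$2\rho_c<d(c,c(y))\le d(c,y)+2\rho_y.$$
Thus $\chi(y)\le 2m\rho_y=g_m(y)$, and (3) holds.

Now let $j$ be the index chosen for $\theta$, and put $\tau:=g_m(x_j)$. Both $\Pi^m_{j-1}$ and $\Pi^m_j$ cover every location of price below $\tau$. By (3), both satisfy
$$\Phi(\Pi)\le\tau\,q(\Pi)-\sum_yq_y(\tau-g_m(y))^+.$$
The average of $q(\Pi)$ over $z$ is $\theta$, so (2) completes the proof. ∎

**Lemma 2.** *We have $\int_0^1\Phi(\Pi(z))\,dz\le\Phi^*$. Moreover, for $1\le j\le n_1-1$, the mass of the cells of $\Pi(z)$ with level at least $j$, averaged over $z$, is at least $\theta_j$.*

*Proof.* Removing locations or cells does not increase $\Phi$, so the first claim follows from Lemma 1. For the second, take $h$ with $m_{h-1}<j\le m_h$. Every location covered by rung $m_h$ ends up with level at least $j$. These locations have average mass $\theta_{m_{h-1}+1}\ge\theta_j$. ∎

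**Theorem 1.** *In the UIID model, Ladder's expected total cost is at most $n\Phi^*+o(n)$.*

*Proof.* By the law of large numbers, $\hat p\to p$ in probability. In particular, all locations are seen with probability $1-o(1)$. Also $\mathbb E\|\hat q-q\|_1=o(1)$, where $\hat q$ is the normalization of $\hat p$.

*Stale batches.* There are $O(1)$ phases, and each cell of each phase produces at most one stale batch. A stale batch is completed within the next $O(1)$ arrivals. So the distance costs of stale batches, and the delay costs they incur after becoming stale, total $O(1)$ in expectation. It also follows that the batches started in a cell during a phase have total size at most $S$ plus the number of arrivals in that cell during the phase.

*A single batch.* Consider a batch of degree $m$ in cell $V$. While it holds $j\le m$ points and is not stale, it costs $mj$ per round, and a point arrives in $V$ with probability $Pq(V)$ per round. Given the history when it starts, its expected delay cost until it is complete or stale is therefore at most
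$$\sum_{j=1}^m\frac{mj}{Pq(V)}=(m+1)\,\frac{m^2}{2Pq(V)}.\tag{4}$$
By the triangle inequality, its distance cost is at most $m\sum_i d(\ell_i,c_V)$, summed over its members. In particular, each batch has conditional expected cost $O(1)$, apart from the stale costs counted above. The first phase thus costs $O(\sqrt n)$.

*Oversized batches.* Let $Z_j$ count the points that arrive in cells of level below $j$. Suppose some batch is oversized, and let $j$ be the least degree of an unreserved cluster just before the last oversized batch starts. A cluster of degree $j$ was available at every reservation up to that moment. Hence, up to and including that moment:

- cells of level at least $j$ reserved only clusters of degree at least $j$;
- every oversized batch started in a cell of level below $j$ and reserved a cluster of degree at least $j$.

All clusters of degree below $j$ were already reserved, and their total size is $n(1-\theta_j)$. They must have been reserved by non-oversized batches in cells of level below $j$. So the number of oversized batches is at most $Z_j-n(1-\theta_j)+O(1)$.

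Condition on the first phase. For each fixed $j$, the variable $Z_j$ is a sum of at most $n$ independent indicators. By Lemma 2 applied to $\hat p$, its mean is at most $n(1-\theta_j)+n\|\hat q-q\|_1+O(\sqrt n)$, and its variance is at most $n$. Thus $\sum_j\mathbb E(Z_j-n(1-\theta_j))^+=o(n)$, and oversized batches cost $o(n)$ in expectation.

*The remaining batches.* These have $m\le m_V$. Charge (4) to the $m+1$ places of the batch. Up to $O(1)$ in total, an arrival at $x\in V$ is then charged at most
$$\frac{m_V^2}{2Pq(V)}+m_V\,d(x,c_V).$$
The mean of this charge over $x\sim q$ is the value of the current plan under the true $p$. The expected total cost is therefore at most
$$n\,\mathbb E\int_0^1\Phi(\hat\Pi(z))\,dz+o(n).$$
There are finitely many plans, so their values under $p$ are bounded, and each value is continuous in $p$. The prices are also continuous in $p$. By (2), so is $\Phi^*$, uniformly in the $\theta_j$. Lemma 2 applied to $\hat p$ now bounds the last expectation by $\Phi^*+o(1)$. ∎

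### 4.2 Lower Bounding the Optimal Total Cost

Fix a partition attaining $\mathrm{ST}(\sigma)$, and let $M_i$ be the degree of the cluster of point $i$. Extend $\sigma$ in both directions with independent gaps and locations. Let $N_i(r)$ count the points $j\ne i$ of the extended sequence with $d(\ell_i,\ell_j)+|t_i-t_j|\le r$. At least $(M_i-N_i(r))^+$ partners of $i$ are at space-time distance greater than $r$. Integrating over $r$ gives
$$\mathrm{ST}\ge\frac12\sum_{i=1}^n\int_0^\infty(M_i-N_i(r))^+\,dr.\tag{5}$$
Below, $(Y_u)_{u\ge0}$ is a Poisson process of rate one.

**Lemma 3.** *Condition on $\ell_i=x$, and let $N=N_i(r)$ and $u=\Lambda_x(r)$. The points before $i$ and the points after $i$ each contribute at most $u/2$ to $\mathbb EN$. Moreover,*
$$\mathbb P[N=0]\ge\big((1-u/2)^+\big)^2,\qquad \mathbb E(N-v)^+\le\mathbb E(Y_u-v)^+\quad\text{for all }v.$$

*Proof.* The gaps are geometric, so the rounds $t_i+t$ for $t\ne0$ are independent, each with law $p$. Thus $N$ is a sum of independent indicators, one per round. Each side has mean $\sum_yp_y\lfloor(r-d(x,y))^+\rfloor\le u/2$. Markov's inequality and the independence of the two sides give the bound on $\mathbb P[N=0]$.

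A convex function $f$ satisfies $f(j)\ge f(0)+j(f(1)-f(0))$ for integers $j\ge0$. Hence replacing an indicator by an independent Poisson variable of the same mean cannot decrease $\mathbb E(N-v)^+$. Replace all the indicators in turn, and then raise the total mean to $u$. ∎

The variable $M_i$ depends on $N_i$, because the optimum may put large clusters where arrivals happen to be dense. The next lemma shows that this gain is offset by the points that happen to be isolated. Fix
$$a:=1.93,\qquad b:=\sqrt e,\qquad \kappa:=ab,\qquad\beta:=\frac1{2b},$$
and define
$$\phi(u):=\mathbb E(Y_u-au)^+,\qquad \psi(u):=\beta\,\mathbf 1[u<1/\kappa]+\phi(u)-\big((1-u/2)^+\big)^2.$$

**Lemma 4.** *For every location $x$, we have $\int_0^\infty\psi(\Lambda_x(r))\,dr\le0$.*

*Proof.* Let $\delta:=a-1=0.93$. We first show that
$$\phi(u)\le0.27\quad\text{for all }u,\qquad\text{and}\qquad\int_0^\infty\phi(u)\,du\le0.55.\tag{6}$$
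For $u>0$, apply $(y-v)^+\le y^2/(4v)$ with $y=Y_u-u$ and $v=\delta u$. This gives $\phi(u)\le1/(4\delta)<0.27$. For the integral, consider the continuous positive function
$$F(y):=\begin{cases}0.55\,e^{1.19y},&y<0,\\[2pt] 0.55+\dfrac{y}{2\delta^2}+\dfrac{y^2}{2\delta},&y\ge0.\end{cases}$$
For $y\ge0$, expanding the exponential to third order gives
$$0.55\,e^{1.19y}-F(y)\ge y\,(0.076-0.149y+0.154y^2)\ge0,$$
since the quadratic has negative discriminant. So $F(y)\le0.55\,e^{1.19y}$ everywhere.

Put $\mathcal LF(y):=F(y+1)-F(y)-aF'(y)$. For $y>0$, direct calculation gives $\mathcal LF(y)=-y$. For $y<0$,
$$\mathcal LF(y)\le F(y)\,(e^{1.19}-1-1.19a)\le0,$$
because $e^{1.19}-1<2.29<1.19a$. Dynkin's formula for the process $Y_u-au$ yields
$$0\le\mathbb EF(Y_A-aA)\le F(0)-\int_0^A\phi(u)\,du$$
for every $A\ge 0$. This proves (6).

Next we show that $\int_0^A\psi\le0$ for all $A\in[0,\infty]$. We use $\beta<0.304$, $1/\kappa<0.315$ and $\beta/\kappa<0.096$. For $A\ge2$, the integral is at most $0.096+0.55-2/3<0$. On $[0,2]$, the function $\psi$ is at most
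$$\bar\psi(u):=\beta\,\mathbf 1[u<1/\kappa]+0.27-(1-u/2)^2.$$
This function is negative on $[0,1/\kappa)$ and increasing afterwards, so it changes sign only from negative to positive. Since $\int_0^2\bar\psi\le0.096+0.54-2/3<0$, all its partial integrals are nonpositive.

Finally, $\int_0^\infty\psi(\Lambda_x(r))\,dr=\int_0^\infty\psi(u)R_x'(u)\,du$. The derivative $R_x'$ is a positive nonincreasing step function. It is therefore a nonnegative combination of indicators of intervals $[0,A)$ with $A\le\infty$, and the lemma follows. ∎

**Theorem 2.** *In the UIID model, $\mathbb E[\mathrm{ST}]\ge n\Phi^*/\Gamma(\eta)$ for every $n$ and every list of sizes.*

*Proof.* We evaluate two choices of ladder.

*A single rung.* Let $\overline m:=n_1-1$, $\underline m:=n_k-1$ and $\rho_x:=R_x(\overline m/2)$. The ladder with the single rung $\overline m$ gives $\Phi^*\le2\overline m\sum_xq_x\rho_x$. By convexity, $\Lambda_x(r)\le\overline m r/(2\rho_x)$ for $r\le\rho_x$. Using $M_i\ge\underline m$ in (5), then Jensen's inequality and Lemma 3, we obtain
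$$\mathbb E[\mathrm{ST}]\ge\frac n2\sum_xq_x\int_0^{\rho_x}\Big(\underline m-\frac{\overline m\,r}{2\rho_x}\Big)^+dr.$$
The integral equals $\rho_x(\underline m-\overline m/4)$ if $\eta\le2$, and $\rho_x\underline m^2/\overline m$ if $\eta>2$. Hence $n\Phi^*/\mathbb E[\mathrm{ST}]$ is at most $16\eta/(4-\eta)$ in the first case and $4\eta^2$ in the second.

*A geometric ladder.* It remains to prove the bound 21. For a fixed $j$, set
$$z_x:=\frac1{nq_x}\sum_i\mathbb P[\ell_i=x,\ M_i\ge j].$$
These numbers lie in $[0,1]$ and satisfy $\sum_xq_xz_x=\theta_j$. So (2) gives $nH_m(\theta_j)\le\mathbb E\sum_i\mathbf 1[M_i\ge j]\,g_m(\ell_i)$ for every $m$. Consequently, every ladder satisfies
$$n\Phi^*\le\mathbb E\sum_i\ \sum_{h:\,m_{h-1}<M_i}g_{m_h}(\ell_i).\tag{7}$$

Let $U$ be uniform on $[0,1)$ and independent of the arrivals, and put $\mu_v:=2b^{U+v}$ for $v=0,1,\dots$. Take the rungs $1,\lfloor\mu_0\rfloor,\lfloor\mu_1\rfloor,\dots$, capped at $n_1-1$ and with repetitions removed. Associate each rung other than 1 with the first $\mu_v$ that produces it. The rung is at most this $\mu_v$.

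If such a rung appears in the inner sum of (7), then $\mu_v<bM_i$. For $v=0$, this holds because $M_i\ge2$. For $v\ge1$, the integer $M_i$ exceeds $\lfloor\mu_{v-1}\rfloor$, and so it exceeds $\mu_{v-1}$.

The points $\mu_v$ have intensity $d\mu/(\mu\ln b)=2\,d\mu/\mu$ on $[2,\infty)$. Averaging (7) over $U$ therefore gives
$$n\Phi^*\le\mathbb E\sum_iG(\ell_i,M_i),\qquad G(x,M):=g_1(x)+2\int_2^\infty\mathbf 1[\mu<bM]\,g_\mu(x)\,\frac{d\mu}{\mu}.$$
Since $R_x$ is concave and $\kappa\ge2$,
$$g_\mu(x)\le\kappa\mu\,R_x(\mu/\kappa)=\kappa\mu\int_0^\infty\mathbf 1[\kappa\Lambda_x(r)<\mu]\,dr.$$
Substitute this bound, integrate over $\mu$, and use $2/b\ge1$. With $K:=2\kappa b=2ae$, so that $K\beta=\kappa$, we get
$$G(x,M)\le K\int_0^\infty\Big(\beta\,\mathbf 1[\Lambda_x(r)<1/\kappa]+\big(M-\max\{1,a\Lambda_x(r)\}\big)^+\Big)\,dr.\tag{8}$$

For integers $M\ge1$ and $N\ge0$, and real $u\ge0$,
$$\big(M-\max\{1,au\}\big)^+\le(M-N)^++(N-au)^+-\mathbf 1[N=0].\tag{9}$$
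For $N\ge1$ this follows from subadditivity of the positive part. For $N=0$ the right side equals $M-1$.

Apply (9) inside (8) with $M=M_i$, $N=N_i(r)$ and $u=\Lambda_{\ell_i}(r)$. The last two terms of (9) do not involve $M_i$, so Lemma 3 bounds their expectations. Together with (5) and Lemma 4, this gives
$$n\Phi^*\le2K\,\mathbb E[\mathrm{ST}]+Kn\sum_xq_x\int_0^\infty\psi(\Lambda_x(r))\,dr\le2K\,\mathbb E[\mathrm{ST}].$$
Finally, $2K=7.72\,e<21$. ∎

### 4.3 Ladder's Size-Independent Ratio-of-Expectations

**Theorem 3.** *In the UIID model, Ladder's expected total cost is at most*
$$(\Gamma(\eta)+o(1))\,\mathbb E[\mathrm{ST}]\le(\Gamma(\eta)+o(1))\,\mathbb E[\mathrm{OPT}_{\rm sim}].$$
*Under the simultaneous rule, its ratio-of-expectations is therefore at most $21$ for all cluster sizes, and at most $16/3$ for equal sizes. Moreover, $\Gamma(\eta)<8\eta/(1-e^{-2})$ for every $\eta\ge1$.*

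*Proof.* Combine Theorems 1 and 2. By (1), the additive $o(n)$ is $o(\mathbb E[\mathrm{ST}])$. For the last claim, $\Gamma(\eta)\le8\eta$ when $\eta\le2$. Otherwise $\Gamma(\eta)\le\sqrt{4\eta^2\cdot21}<9.17\,\eta$, whereas $8/(1-e^{-2})>9.25$. ∎

**Remark 1.** Against $\mathrm{ST}$, no algorithm obeying the simultaneous rule can replace $16/3$ by a constant below 3. Take one location with arrival probability $p$, and $k$ clusters of size $s$. At least $i\bmod s$ points wait between arrivals $i$ and $i+1$, so the expected cost is at least $ks(s-1)^2/(2p)$. Grouping consecutive points gives $\mathbb E[\mathrm{ST}]\le k(s^3-s)/(6p)$. The quotient is $3(s-1)/(s+1)$.

## 5 Extension to Incrementally Filled Clusters

We now let both the algorithm and the optimum use the incremental rule. In this case the best possible ratio is linear in the largest size, and we determine it up to an additive constant.

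### 5.1 An Algorithm with Ratio $2n_1+12$

The algorithm Seed clusters points in order of arrival until at least $n_0$ are assigned. It estimates $p$ as before, and computes the plan of Lemma 1 for $m=1$ and $\theta=1$, with an extra cell for unseen locations. Afterwards, it handles an arrival at a location $x$ in cell $V$ as follows.

1. If a *leader* is waiting in $V$, the two points open the cluster that the leader reserved. This cluster is *owned* by the leader's location.
2. Otherwise, if $x$ owns an unfilled cluster, the point joins it.
3. Otherwise, the point reserves any unreserved cluster and waits as the leader of $V$.

Once all clusters are reserved, later arrivals first partner the waiting leaders and then fill the remaining places. Each location has at most one reserved or owned unfilled cluster. So this final stage affects at most $|\mathcal X|$ clusters and adds $O(1)$ to the expected cost.

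**Theorem 4.** *In the UIID model, Seed's expected total cost is at most $(2n_1+12+o(1))\,\mathbb E[\mathrm{OPT}_{\rm inc}]$.*

*Proof.* Let $\pi_x:=R_x(1/2)$ and $\bar\pi:=\sum_xq_x\pi_x>0$.

*The algorithm.* Outside the final stage, a cluster of degree $m$ led from $x\in V$ consists of $m$ points at $x$ and the leader's partner, at some $y\in V$. Only the leader waits, say for time $w$, so the cluster costs $m(w+d(x,y))$. The partner is the next arrival in $V$. Given the history when the leader arrives, the mean of $w+d(x,y)$ is at most
$$\alpha_x:=\frac1{Pq(V)}+d(x,c_V)+\sum_{y\in V}\frac{q_y}{q(V)}\,d(y,c_V).$$
The degrees of the clusters led from $x$ sum to at most $S$ plus the number of arrivals at $x$. Moreover, $\sum_xq_x\alpha_x$ is exactly twice the value of the plan. By Lemma 1 and the continuity argument in Theorem 1, Seed's expected cost is at most
$$2nH_1(1)+o(n)=4n\bar\pi+o(n).\tag{10}$$

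*The optimum.* Let $D_i:=\min_{j>i}\,[d(\ell_i,\ell_j)+t_j-t_i]$, taken over the infinite stream. By Lemma 3 and convexity, for $r\le\pi_x$,
$$\mathbb P[D_i\le r\mid\ell_i=x]\le\frac{\Lambda_x(r)}2\le \frac r{4\pi_x}.$$
Hence
$$\mathbb E[(v-D_i)^+\mid\ell_i=x]\le \frac{v^2}{8\pi_x}\qquad(0\le v\le\pi_x).\tag{11}$$

Take an optimal cluster $C$ of size $s$, with first point $i$ and second point $j$. Opening $C$ needs two points, so $w_i\ge t_j-t_i$. By the triangle inequality, the pairs meeting $\{i,j\}$ have total distance at least $(s-1)d(\ell_i,\ell_j)$. Thus $\operatorname{cost}(C)\ge(s-1)D_i$.

Since $\Lambda_y(r+d(x,y))\ge\Lambda_x(r)$, we have $\pi_y\le\pi_x+d(x,y)$. It follows that $\sum_{l\in C}\pi_{\ell_l}\le s\pi_{\ell_i}+\operatorname{cost}(C)$. For $0<\varepsilon\le1/2$, these two bounds on $\operatorname{cost}(C)$ give
$$\begin{aligned}\varepsilon\sum_{l\in C}\pi_{\ell_l}-(1+\varepsilon)\operatorname{cost}(C)&\le\varepsilon s\pi_{\ell_i}-(s-1)D_i\\&\le(n_1-2)(\varepsilon\pi_{\ell_i}-D_i)^++(2\varepsilon\pi_{\ell_i}-D_i)^+.\end{aligned}$$
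Sum over clusters, extend the nonnegative right side to all points, and apply (11). We obtain
$$(1+\varepsilon)\,\mathbb E[\mathrm{OPT}_{\rm inc}]\ge n\bar\pi\Big(\varepsilon-\frac{(n_1+2)\varepsilon^2}{8}\Big).$$
If $n_1\ge6$, the choice $\varepsilon=4/(n_1+2)$ gives $4n\bar\pi\le(2n_1+12)\,\mathbb E[\mathrm{OPT}_{\rm inc}]$. If $2\le n_1\le6$, the choice $\varepsilon=1/2$ gives the factor $192/(14-n_1)$, which is at most $2n_1+12$ in this range. Combining with (10) proves the theorem. ∎

### 5.2 A Matching Lower Bound

Under the incremental rule, the optimum can open clusters at the shortest gaps between arrivals. An online algorithm has to pay for a typical gap.

**Theorem 5.** *For every $s\ge5$, there is a UIID instance with one location and all sizes equal to $s$ on which every online algorithm has ratio-of-expectations at least $2s-6$ under the incremental rule. This holds even for randomized algorithms that know the distribution.*

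*Proof.* Let $u:=1/(s-2)$, so that $u(1-u)>1/s$. For a positive integer $T$, define the arrival probability $p$ by $(1-p)^T=1-u$. Then
$$pT\le-\ln(1-u)<\frac u{1-u}=\frac1{s-3}.$$
Fix $T$ large enough that $p(T+1)\le1/(s-3)$. There are $k=n/s$ clusters, and every solution costs $(s-1)\sum_iw_i$.

*Online cost.* Let $I_t$ indicate that some point is waiting at the start of round $t$. Then $\sum_tI_t\le\sum_iw_i$. The second-earliest member of each cluster arrives in a round with $I_t=1$, and these $k$ rounds are distinct. Since $I_t$ is independent of the arrival in round $t$, we get $k\le p\,\mathbb E\sum_tI_t$. The expected online cost is thus at least $(s-1)k/p$.

*Offline cost.* Let $\gamma_i:=t_{i+1}-t_i$. Call $i$ *good* if $\gamma_{i-1}>T$ and $\gamma_i\le T$. This has probability $u(1-u)$, and two consecutive indices cannot both be good. Put $J:=\lceil n^{2/3}\rceil$. The *candidate pairs* are $(1,2),\dots,(2J-1,2J)$, together with $(i,i+1)$ for all good $i>2J$. They are disjoint.

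The events that $i$ is good are independent over indices of one parity. Apply Hoeffding's inequality to each parity and take a union bound over $j$. With probability $1-o(1)$, for every $j\in[2J,n]$, the number of candidate pairs among the first $j$ points is at least
$$J+\frac{j-2J-1}{s}-\frac J4\ \ge\ \frac js.$$
On this event, open a cluster with each of the first $k$ candidate pairs, as soon as its second point arrives. When any other point $j$ arrives, the opened clusters have total size at least $j$, so it can join one without waiting. Outside this event, group consecutive points.

Condition on all the indicators $\mathbf 1[\gamma_i\le T]$. They determine both the event and the chosen pairs. Every gap has conditional mean $O(1)$, so the first $J$ pairs and the exceptional event contribute $o(n)$. A gap conditioned to be at most $T$ has decreasing probabilities on $\{1,\dots,T\}$, and hence mean at most $(T+1)/2$. Therefore
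$$\mathbb E[\mathrm{OPT}_{\rm inc}]\le(s-1)k\,\frac{T+1}2+o(n).$$
The ratio-of-expectations is at least $2/(p(T+1))\ge2s-6$. ∎

For $s\ge8$, Theorem 5 gives a ratio of at least 10. DGreedy obeys the incremental rule, so the equal-size bound $8/(1-e^{-2})$ of [1] does not hold against $\mathrm{OPT}_{\rm inc}$.

## 6 Conclusions and Future Work

We determined how the ratio-of-expectations of online non-centroid clustering with delays depends on the cluster sizes. When points wait for their whole cluster, an absolute constant suffices. When clusters may be filled incrementally, the optimal ratio for sizes up to $s\ge5$ lies between $2s-6$ and $2s+12$.

We do not claim that the constants $16/3$ and $21$ are optimal. Our analysis uses only the space-time benchmark, so working directly with $\mathrm{OPT}_{\rm sim}$ may lower them. It also remains open to obtain error terms independent of the metric space, and to handle distributions that change over time.
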